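# Minimal Investment Risk and Exact Lagrangian Duality for Portfolio Optimization with Many Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-variance model with $N$ assets and independent standard Gaussian returns. The budget and investment concentration constraints are accompanied by many further quadratic equality constraints on the deviation from the equally weighted portfolio. We prove that the method of Lagrange multipliers solves this nonconvex problem exactly, with high probability, for every sufficiently incoherent deterministic family of constraints. The other hypotheses are that an averaged convex problem is well conditioned and stable and that the predicted risk is bounded away from zero. The theorem allows order $N/\log N$ sectors, each with its own budget and concentration. It allows order $N$ constraints when all their nonzero linear combinations have stable rank of order $N$. An example shows that the logarithm in the incoherence condition cannot be removed. When the incoherence parameter tends to zero and the averaged problem is well conditioned, we also obtain a closed formula for the minimal risk per asset. For one quadratic constraint it reduces to Shinzato's replica formula.

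## I. Introduction

The mean-variance model of Markowitz [1] selects a portfolio by minimizing a quadratic risk. When the risk is estimated from a number of scenarios comparable to the number of assets, the model becomes a disordered system, and statistical mechanics can be used to describe its solution. Pafka and Kondor [2] compared estimated and true risk as functions of the scenario ratio. Ciliberti and Mézard [3] applied replica analysis to other risk measures, and Kondor et al. [4] applied it to a ban on short selling. Shinzato [5] fixed both the budget and the investment concentration $\tau$. For scenario ratio $\alpha$, replica analysis gave the minimal risk per asset
$$
\varepsilon=\tfrac12\big(\sqrt{\alpha\tau}-\sqrt{\tau-1}\big)_+^2 ,\tag{1}
$$
which agreed with a numerical solution by Lagrange multipliers. Tada et al. [6] treated this problem and its dual by random matrix theory. Dembo and Zeitouni [7] studied large deviations for a related problem on a sphere.

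However, Ref. [5] was intended as a first step toward portfolios that obey several policies at once, and a single quadratic constraint is a very special case. For one such constraint, the absence of a duality gap is a deterministic fact [8]. For several constraints it is false, and the general problem is NP-hard. It is therefore unclear how many policies can be imposed before the Lagrange method, or a formula like (1), fails.

The closest results come from the theory of semidefinite relaxations. Cifuentes et al. [9] described the geometry of the set of objectives for which the relaxation is exact. Burer and Ye [10] considered a convex objective under randomly generated inequality constraints. Wang and Kılınç-Karzan [11] proved exactness for a fixed number of random constraints. Other exactness theorems, such as [12], use a planted signal. For $k$ deterministic equations in $n$ unknowns, Barvinok and Rudelson [13] introduced the incoherence parameter $\eta$ that we use below. They proved that a solution exists when $\eta\le c/k$, a condition that forces $k=O(\sqrt n)$.

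Our purpose is to solve the optimization problem with deterministic constraints, no planted signal, and a number of constraints that is linear or nearly linear in $N$. Theorem 1 proves that there is no duality gap when $\eta\log n$, or a second incoherence parameter, is small. It assumes conditioning and stability of an averaged problem and a positive predicted risk. Theorem 2 gives the minimal risk when the incoherence parameter tends to zero; it needs no stability assumption and permits inequality constraints. Theorem 3 shows that the order $1/\log n$ in Theorem 1 is optimal. The main idea is to regard the optimal multipliers as a Lipschitz function of the data. Their fluctuations can then be bounded in operator norm, although they have up to order $N$ components.

Section II formulates the model and states the results. Section III proves Theorems 1 and 2. Section IV gives examples and proves Theorem 3. The last section summarizes the paper and lists open problems.

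## II. Mean-Variance Model with Many Constraints

There are $N$ assets and $p=\alpha N$ scenarios. The return rates $x_{i\mu}$ are independent standard normal variables, and $X=\{x_{i\mu}/\sqrt N\}$. The investment risk of a portfolio $w$ is $\frac12|X^{\rm T}w|^2$, and short selling is allowed. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices.

Let $e=(1,\dots,1)^{\rm T}$ and $w=e+v$. The budget constraint $e\cdot w=N$ and any further linear policies restrict $v$ to a fixed subspace of $e^\perp$. This subspace has dimension $n\ge2$, and we identify it with $\mathbb R^n$. Let $Y$ be the $n\times p$ matrix obtained by projecting the columns of $X$ onto it, and put $y=X^{\rm T}e$ and $J=YY^{\rm T}$. The entries of $Y$ are independent $N(0,1/N)$ variables, $y$ is an independent standard Gaussian vector, and the risk is
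$$
\mathcal H(v)=\tfrac12|y+Y^{\rm T}v|^2 .
$$

The quadratic policies restrict the values $v^{\rm T}Q_jv$ of given symmetric matrices $Q_j$. Let $\mathcal A$ be their span, let $k=\dim\mathcal A$, and let $P$ be the orthogonal projection onto $\mathcal A$. The concentration constraint $|w|^2=N\tau$, that is, $|v|^2=N(\tau-1)$, is always one of the policies, so $I\in\mathcal A$. The feasible set and the minimal risk per asset are
$$
\mathcal W=\{v:P(vv^{\rm T})\in\mathcal B\},\qquad \varepsilon=\frac1N\min_{\mathcal W}\mathcal H .
$$
Here $\mathcal B\subset\mathcal A$ is a closed convex set whose elements have trace $N(\tau-1)$. For equality constraints, $\mathcal B$ is a single point $\Lambda$.

For an orthonormal basis $A_1,\dots,A_k$ of $\mathcal A$, define
$$
\eta=\Big\|\sum_jA_j^2\Big\|,\qquad r=\min_{0\ne A\in\mathcal A}\frac{|A|^2}{\|A\|^2},\qquad \omega^2=\min\Big\{\eta\log 2n,\ \frac kr\Big\}.
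$$
These numbers do not depend on the basis, and $r$ is the smallest stable rank in $\mathcal A$. We have
$$
1/n\le1/r\le\eta\le\omega^2,\qquad k=\operatorname{tr}\sum_jA_j^2\le\omega^2n .\tag{2}
$$

The *averaged problem* is the concave program
$$
\text{maximize }\operatorname{tr}C^{1/2}\quad\text{over }C\succeq0,\ PC\in\mathcal B .
$$
Write its maximizer as $C=D^2$. We assume that, for some $\kappa\in(0,1)$,
$$
\kappa\le\alpha\le1/\kappa,\qquad\kappa I\preceq D\preceq I/\kappa .\tag{3}
$$
Optimality means that $\langle D^{-1},C'-C\rangle\le0$ for all $C'\succeq0$ with $PC'\in\mathcal B$. Hence
$$
D^{-1}\in\mathcal A,\qquad v^{\rm T}D^{-1}v\le\operatorname{tr}D\quad(v\in\mathcal W).\tag{4}
$$
Conversely, for equality constraints, any $C\succ0$ with $PC=\Lambda$ and $C^{-1/2}\in\mathcal A$ is the maximizer. Put
$$
\rho=\frac{\operatorname{tr}D}N,\qquad\sigma=\sqrt{\alpha\tau}-\rho,\qquad\Theta_0=\sigma\big(D^{-1}-\sqrt{\alpha/\tau}\,I\big).
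$$

The stability of the averaged problem is measured by the operator $\mathcal T\Delta=P(D\Delta D^2+D^2\Delta D)$ on $\mathcal A$. It is invertible because $\langle\Delta,\mathcal T\Delta\rangle\ge2\kappa^3|\Delta|^2$. Define
$$
L=\max\{\|\mathcal T^{-1}PM\|:M=M^{\rm T},\ \|M\|\le1\}.
$$
Taking $M$ proportional to $D\Delta D^2+D^2\Delta D$ shows that $L\ge\kappa^3/2$. In all examples of Section IV, $L$ is bounded in terms of $\kappa$.

**Theorem 1 (exact duality).** *For each $\kappa$ there is $K=K(\kappa)$ with the following property. Suppose that $\mathcal B=\{\Lambda\}$, that (3) holds, that $\sigma\ge\kappa$, and that*
$$
L^2(\omega+N^{-1/4})\le1/K .
$$
*Then, with probability at least $1-Ke^{-r/K}$, there is $\Theta\in\mathcal A$ such that*
$$
J+\Theta\succeq I/K\qquad\text{and}\qquad v^*=-(J+\Theta)^{-1}Yy\in\mathcal W .
$$

On this event, completing the square gives
$$
\mathcal H(v)-\mathcal H(v^*)=\tfrac12(v-v^*)^{\rm T}(J+\Theta)(v-v^*)\qquad(v\in\mathcal W).
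$$
Thus $v^*$ is the unique global minimizer, and its risk equals the maximum of the Lagrange dual function
$$
d(\Theta)=\inf_{v\in\mathbb R^n}\big\{\mathcal H(v)+\tfrac12\langle\Theta,vv^{\rm T}-\Lambda\rangle\big\},\qquad\Theta\in\mathcal A .
$$
The semidefinite relaxation replaces $vv^{\rm T}$ by a matrix $W\succeq vv^{\rm T}$. This adds $\frac12\langle J+\Theta,W-vv^{\rm T}\rangle$ to the right side of the identity, so its unique solution is $(v^*,v^*v^{*\rm T})$.

**Theorem 2 (minimal risk).** *Consider a sequence of problems, with general $\mathcal B$, for which (3) holds with fixed $\kappa$ and $\omega\to0$. Then $\mathcal W$ is eventually nonempty, and*
$$
\varepsilon-\tfrac12\big(\sqrt{\alpha\tau}-\rho\big)_+^2\longrightarrow0\quad\text{in probability.}\tag{5}
$$
*If also $\sigma\ge\kappa$, put $v_0=-(J+\Theta_0)^{-1}Yy$. With probability tending to one, all $v\in\mathcal W$ satisfy*
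$$
|v-v_0|^2\le K(\kappa)\big(\mathcal H(v)-N\varepsilon\big)+o(N).
$$

The last assertion says that all nearly optimal portfolios lie near one explicit portfolio, as replica symmetry predicts.

**Theorem 3 (the logarithm is needed).** *There is an absolute constant $K$ such that, for each fixed $\alpha>0$, some sequence of problems with equality constraints has*
$$
D=I,\qquad\sigma\to\sqrt\alpha,\qquad L\le5/2,\qquad n\to\infty,\qquad\eta\le K/\log n,
$$
*and satisfies $\min_{\mathcal W}\mathcal H-\sup_\Theta d(\Theta)\ge\sqrt\alpha\,(\log N)/K$ with probability tending to one.*

## III. Analysis of the Lagrange Multipliers

The letter $K$ denotes a constant that may change from line to line. It depends only on $\kappa$, or on the fixed constants of the lemma being proved. Matrix error terms $O(\cdot)$ are in operator norm.

We use Gaussian concentration, the Gaussian Poincaré inequality, Kirszbraun's extension theorem and Kakutani's fixed point theorem. We also use the following three inequalities, in which $g,g',h$ are independent standard Gaussian vectors.

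* **Maurey–Pisier [14].** If $F$ is locally Lipschitz with polynomially bounded derivative and $\Phi$ is convex, then $\mathbb E\Phi(F(g)-\mathbb EF)\le\mathbb E\Phi(\frac\pi2\nabla F(g)g')$. We combine this with the fact that a centered Gaussian vector with covariance at most $I$ is below a standard one in convex order.
* **Matrix Khintchine [15].** A centered Gaussian matrix $W$ with at most $m$ rows and columns satisfies $\mathbb E\|W\|^2\le K\log(2m)\,(\|\mathbb EWW^{\rm T}\|+\|\mathbb EW^{\rm T}W\|)$.
* **Gordon [16].** For a standard Gaussian matrix $Z$ and a continuous function $\psi$,
$$
\mathbb P\Big(\min_{|u|=1}\{|Z^{\rm T}u|+\psi(u)\}<s\Big)\le2\,\mathbb P\Big(\min_{|u|=1}\{|h|+g\cdot u+\psi(u)\}\le s\Big).
$$

### A. Two Gaussian estimates

Let $\Gamma(v)=(v^{\rm T}A_iA_jv)_{i,j\le k}$. This is the Gram matrix of the constraint normals at $v$, and it represents the quadratic form $A\mapsto|Av|^2$ on $\mathcal A$.

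**Lemma 1.** *Suppose that $\omega\le1$ and that $g$ is a standard Gaussian vector of any dimension.*

*(a) If $\Delta(g)\in\mathcal A$ is 1-Lipschitz for the Frobenius norm, then $\mathbb E\|\Delta-\mathbb E\Delta\|^2\le K\omega^2$.*

*(b) If $v(g)\in\mathbb R^n$ is 1-Lipschitz and centered, then $\mathbb E\|\Gamma(v)-\mathbb E\Gamma(v)\|\le K\omega$.*

*Proof.* Let $\gamma$ be an independent standard Gaussian vector of the appropriate dimension. By Maurey–Pisier, the expectation in (a) is at most $K\mathbb E\|\sum_j\gamma_jA_j\|^2$. This is at most $K\eta\log2n$ by Khintchine, and at most $Kk/r$ by the definition of $r$.

For (b), suppose first that $\omega^2=k/r$. If $|A|=1$, then $|Av|$ is $r^{-1/2}$-Lipschitz in $g$, and $\mathbb E|Av|^2\le1$ by the Poincaré inequality. Gaussian concentration and a $1/4$-net of at most $9^k$ points on the unit sphere of $\mathcal A$ give the bound $K(\sqrt{k/r}+k/r)$.

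Suppose now that $\omega^2=\eta\log2n$, and note that $k\le n$. Let $\mathcal C$ be the class of tuples $B=(B_1,\dots,B_k)$ of rectangular matrices, of any common size, such that
$$
(\operatorname{tr}B_i^{\rm T}B_j)_{ij}\preceq I,\qquad\sum_jB_j^{\rm T}B_j\preceq\eta I,\qquad\sum_jB_jB_j^{\rm T}\preceq\eta I .
$$
It contains $(A_j)$. Put $G_B(x)=[B_1x,\dots,B_kx]$, $\Gamma_B=G_B^{\rm T}G_B$, and
$$
\Xi=\sup_{B\in\mathcal C}\mathbb E\|G_B(\gamma)\|^2\le k .
$$

For $B\in\mathcal C$, define $B'_jx=\eta^{-1/2}(B_j^{\rm T}B_ix)_{i\le k}$. Then $B'\in\mathcal C$, because
$$
\Big|\sum_j\phi_jB_j'\Big|^2=\eta^{-1}\sum_i\Big|\Big(\sum_j\phi_jB_j\Big)^{\rm T}B_i\Big|^2\le|\phi|^2,
$$
$$
\sum_j|B'_jx|^2\le\sum_i|B_ix|^2\le\eta|x|^2,
$$
$$
\sum_j|B_j'^{\rm T}(z_i)_i|^2=\eta^{-1}\sum_j\Big|\sum_iB_i^{\rm T}B_jz_i\Big|^2\le\sum_{i,j}|B_jz_i|^2\le\eta\sum_i|z_i|^2 .
$$

Let $v$ be any centered 1-Lipschitz function with values in the domain of the $B_j$. Maurey–Pisier gives
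$$
\mathbb E\|G_B(v)\|^2\le K\Xi,\qquad\mathbb E\|\Gamma_B(v)-\mathbb E\Gamma_B(v)\|\le\pi\,\mathbb E\|W\|,\qquad W=G_B(v)^{\rm T}G_B(\gamma).
$$
Given $v$, the $k\times k$ matrix $W$ is Gaussian, with $\mathbb E_\gamma WW^{\rm T}\preceq\eta\Gamma_B(v)$ and $\mathbb E_\gamma W^{\rm T}W=\eta\Gamma_{B'}(v)$. Khintchine therefore gives
$$
\mathbb E\|\Gamma_B(v)-\mathbb E\Gamma_B(v)\|\le K\omega\sqrt\Xi .
$$
Taking $v$ standard Gaussian yields $\Xi\le1+K\omega\sqrt\Xi$. Hence $\Xi\le K$, and (b) follows. ∎

### B. Multipliers for a Gaussian linear term

Fix $K_0\ge1$. Let $H$ be a symmetric $n\times n$ matrix, let $S$ have $n$ rows, and put $\Psi=H^{-1}SS^{\rm T}H^{-1}$. Call $(H,S)$ *admissible* if
$$
I/K_0\preceq H\preceq K_0I,\qquad\|S\|\le K_0,\qquad\operatorname{tr}(A^2\Psi)\ge|A|^2/K_0\quad(A\in\mathcal A).
$$
The next lemma finds constraint levels, close to the expected ones, that can be met exactly by a small change of the multipliers.

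**Lemma 2.** *There is $K_1=K_1(K_0)$ such that the following holds when $\omega\le1/K_1$. To each admissible pair one can assign a nonempty convex set $\mathcal S(H,S)\subset\mathcal A$, with closed graph, such that every $\Lambda\in\mathcal S(H,S)$ has two properties.*

*(i) $\Lambda=P(\Psi+M)$ for a symmetric $M$ with $\|M\|\le K_1\omega$.*

*(ii) For standard Gaussian $g$, on an event $\mathcal G'$ of probability at least $1-2e^{-r/K_1}$, there is $\Delta(g)\in\mathcal A$ with $\|\Delta\|\le1/(2K_0)$ such that $v=(H+\Delta)^{-1}Sg$ satisfies $P(vv^{\rm T})=\Lambda$. Moreover, $\mathbb E[\|\Delta\|^2;\mathcal G']\le K_1\omega^2$.*

*Proof.* We shall choose $\delta\le1/(2K_0)$ in Step 3. The constants in Steps 1–3 do not depend on $\delta$. For $0\le t\le\delta$, put $U_t=\{\Delta\in\mathcal A:\|\Delta\|\le t\}$.

*Step 1: a truncated problem.* For an arbitrary $\Lambda\in\mathcal A$, consider
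$$
\min_v\max_{\Delta\in U_t}\big\{v^{\rm T}(H+\Delta)v-2v^{\rm T}Sg-\langle\Lambda,\Delta\rangle\big\}
=\max_{\Delta\in U_t}\big\{-g^{\rm T}S^{\rm T}(H+\Delta)^{-1}Sg-\langle\Lambda,\Delta\rangle\big\}.\tag{6}
$$
The equality is the minimax theorem. Apart from the linear term $-2v^{\rm T}Sg$, the function minimized on the left is even and uniformly strongly convex in $v$. Its minimizer $v(g)$ is therefore unique, odd, $K$-Lipschitz in $g$, and continuous in $t$. Every maximizer $\Delta$ on the right satisfies
$$
(H+\Delta)v=Sg,\qquad\text{and}\qquad P(vv^{\rm T})=\Lambda\ \text{ if }\|\Delta\|<t .\tag{7}
$$

Let $\mathcal G=\{g:\Gamma(v(g))\succeq I/(4K_0)\}$. For solutions $(v,\Delta)$ at $g$ and $(v',\Delta')$ at $g'$, we have
$$
(\Delta-\Delta')v=S(g-g')-(H+\Delta')(v-v').
$$
If $g\in\mathcal G$, this implies $|\Delta-\Delta'|\le K|g-g'|$. Thus on $\mathcal G$ the maximizer is unique, even and $K$-Lipschitz.

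*Step 2: the covariance of $v$.* In this step assume that $\mathbb E\Gamma(v)\succeq I/(2K_0)$. The function $\min_{|A|=1}|Av(g)|$ is $Kr^{-1/2}$-Lipschitz. For small $\omega$, Lemma 1(b) shows that its median is at least $(3K_0)^{-1/2}$. Hence
$$
q:=\mathbb P(\mathcal G^c)\le e^{-r/K}\le K\omega^2 .
$$

Extend $\Delta$ from $\mathcal G$ by Kirszbraun's theorem, average the values at $g$ and $-g$, and project onto $U_t$. This gives an even $K$-Lipschitz function $\widetilde\Delta$ with values in $U_t$ that agrees with $\Delta$ on $\mathcal G$. Put $\bar\Delta=\mathbb E\widetilde\Delta$. By Lemma 1(a),
$$
\mathbb E\|\widetilde\Delta-\bar\Delta\|^2\le K\omega^2 .\tag{8}
$$

The vector $F=(\widetilde\Delta-\bar\Delta)v$ is odd, so it is centered. For a unit vector $u$, the Poincaré inequality and the product rule give
$$
\mathbb E(u\cdot F)^2\le K\,\mathbb E\|\widetilde\Delta-\bar\Delta\|^2+K\sum_j\mathbb E(u^{\rm T}A_jv)^2\le K\omega^2+K\sum_j|A_ju|^2\le K\omega^2 .
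$$
On $\mathcal G$, equation (7) reads $v=(H+\bar\Delta)^{-1}(Sg-F)$. The covariance of $(H+\bar\Delta)^{-1}Sg$ is $\Psi+O(\|\bar\Delta\|)$, and its unit linear functionals have bounded fourth moments. By Cauchy–Schwarz, every event $\mathcal G'\subset\mathcal G$ with $q'=\mathbb P(\mathcal G'^c)\le1/2$ satisfies
$$
\big\|\mathbb E[vv^{\rm T}\mid\mathcal G']-\Psi\big\|\le K\big(\omega+\sqrt{q'}+\|\bar\Delta\|\big).\tag{9}
$$

*Step 3: removing the assumption.* Let $m(t)$ be the smallest eigenvalue of $\mathbb E\Gamma(v)$. It is continuous by dominated convergence, since $|v|\le K|g|$. Admissibility gives $m(0)\ge1/K_0$. If $m(t)\ge1/(2K_0)$, then (9) with $\mathcal G'=\mathcal G$ gives
$$
m(t)\ge(1-q)\big(1/K_0-K(\omega+\delta)\big).
$$
Choose $\delta=\delta(K_0)$ and then $\omega$ so small that the right side is at least $3/(4K_0)$. Continuity now shows that $m(t)\ge3/(4K_0)$ on $[0,\delta]$. Thus Step 2 applies at $t=\delta$ for every $\Lambda$.

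*Step 4: centering the multiplier.* Let $f(\Lambda)$ be the expectation of (6) at $t=\delta$. It is convex and coercive in $\Lambda$, and jointly continuous in $(\Lambda,H,S)$. Define $\mathcal S(H,S)$ to be its set of minimizers. This set is nonempty and convex, and it has closed graph.

Let $\Lambda$ be a minimizer. The directional derivative of (6) in a direction $A\in\mathcal A$ is the maximum of $-\langle A,\Delta\rangle$ over the maximizers $\Delta$. Consequently,
$$
0\le f'(\Lambda;A)\le-\big\langle A,\mathbb E[\widetilde\Delta;\mathcal G]\big\rangle+q\max_{\Delta\in U_\delta}\langle A,\Delta\rangle .
$$
By separation, $\mathbb E[\widetilde\Delta;\mathcal G]\in qU_\delta$. Hence $\|\bar\Delta\|\le2q\delta\le K\omega$, and (8) gives $\mathbb E\|\widetilde\Delta\|^2\le K\omega^2$.

The function $\|\widetilde\Delta\|$ is $Kr^{-1/2}$-Lipschitz. For small $\omega$, the event $\mathcal G'=\mathcal G\cap\{\|\widetilde\Delta\|<\delta\}$ therefore has probability at least $1-2e^{-r/K}$. Equation (7) proves (ii). It also gives $\Lambda=P\,\mathbb E[vv^{\rm T}\mid\mathcal G']$, so (9) proves (i). ∎

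For Theorem 2 we need the following consequence. It includes solvability in a wider range than [13], but we use it only as a tool.

**Lemma 3.** *Suppose that $\kappa I\preceq C'\preceq I/\kappa$ and that $\omega$ is sufficiently small in terms of $\kappa$. Then the set $\{v:P(vv^{\rm T})=PC'\}$ is nonempty. With probability at least $1-K\omega$, a sample from $N(0,C')$ lies within distance $K\sqrt{\omega n}$ of it.*

*Proof.* For symmetric $M$ with $\|M\|\le K_1\omega$, put $S_M=(C'-M)^{1/2}$. The pair $(I,S_M)$ is admissible with $K_0=2/\kappa$. Map $M$ to the set of symmetric $M'$ with
$$
\|M'\|\le K_1\omega,\qquad P(C'-M+M')\in\mathcal S(I,S_M).
$$
By Lemma 2, this map has nonempty convex values and closed graph. A Kakutani fixed point gives $PC'\in\mathcal S(I,S_M)$. The solution in Lemma 2(ii) satisfies
$$
|(I+\Delta)^{-1}S_Mg-C'^{1/2}g|\le K(\|\Delta\|+\omega)|g| .
$$
Markov's inequality for $\|\Delta\|^2$ and the usual tail bound for $|g|$ finish the proof. ∎

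### C. The Wishart matrix

For $B\succ0$, define
$$
\tau_B=1+\frac{\operatorname{tr}B^{-2}}N,\qquad\sigma_B=\sqrt{\alpha\tau_B}-\frac{\operatorname{tr}B^{-1}}N,\qquad a_B=\sigma_B\sqrt{\alpha/\tau_B},\qquad\Theta_B=\sigma_BB-a_BI .
$$
The choice $B=D^{-1}$ gives $\tau$, $\sigma$ and $\Theta_0$. The next lemma is a Marchenko–Pastur computation [17]. Its lower spectral bound is similar to the barrier estimate of [18].

**Lemma 4.** *Suppose that $\kappa\le\alpha\le1/\kappa$, $\kappa I\preceq B\preceq I/\kappa$, $\sigma_B\ge\kappa$, and $N\ge K$. There is an event $\Omega_B$, depending on $Y$ and of probability at least $1-Ke^{-N/K}$, on which $\|Y\|\le K$ and $J+\Theta_B\succeq I/K$. Put $R=(J+\Theta_B)^{-1}$, $\Psi_B=RJR$ and $\bar{\mathbb E}=\mathbb E[\,\cdot\mid\Omega_B]$. Then*
$$
\bar{\mathbb E}R=(\sigma_BB)^{-1}+O(N^{-1/4}),\qquad\bar{\mathbb E}\Psi_B=B^{-2}+O(N^{-1/4}).\tag{10}
$$
*For $W=R$ or $W=\Psi_B$, and symmetric $M$ with $|M|\le1$,*
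$$
\mathbb P\big(\Omega_B,\ |\langle M,W-\bar{\mathbb E}W\rangle|>t\big)\le Ke^{-Nt^2/K}.\tag{11}
$$

*Proof.* We drop the subscript $B$. On the interval where $xI+\Theta\succ0$, set
$$
\varphi(x)=\frac{\alpha}{1+N^{-1}\operatorname{tr}(xI+\Theta)^{-1}} .
$$
This function is concave because the harmonic mean is concave. Since $aI+\Theta=\sigma B$, direct substitution gives
$$
\varphi(a)=a,\qquad\varphi'(a)=1-1/\tau .
$$

*Spectral bound.* Let $Y^\mu$ be $Y$ without its column $x_\mu$, and let $J^\mu=Y^\mu Y^{\mu\rm T}$. For small $\epsilon>0$, put $\widetilde B=\sigma B-\epsilon I$ and $\tilde\chi=N^{-1}\operatorname{tr}\widetilde B^{-1}$. Apply Gordon's inequality to $\sqrt NY^\mu$ with $\psi(u)=(N\tilde\chi\,u^{\rm T}\widetilde Bu)^{1/2}$. Use
$$
|g\cdot u|\le|\widetilde B^{-1/2}g|\,(u^{\rm T}\widetilde Bu)^{1/2}
$$
and concentration of $|h|$ and $|\widetilde B^{-1/2}g|$. For fixed small $t>0$, outside an exponentially unlikely event, every unit $u$ then satisfies
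$$
|Y^{\mu\rm T}u|+(\tilde\chi\,u^{\rm T}\widetilde Bu)^{1/2}\ge\sqrt\alpha-t .
$$
By Cauchy–Schwarz, $J^\mu+\widetilde B\succeq(\varphi(a-\epsilon)-Kt)I$. Therefore
$$
J^\mu+\Theta\succeq\big(\epsilon/\tau-K\epsilon^2-Kt\big)I\succeq I/K
$$
for suitable constants $\epsilon$ and $t$. Let $\Omega$ be the event that this holds for every $\mu$ and that $\|Y\|\le K$.

*Concentration.* On $\Omega$, the resolvent identity shows that $R$ and $\Psi$ are $KN^{-1/2}$-Lipschitz functions of $\sqrt NY$ in Frobenius norm. Lipschitz extension and Gaussian concentration give (11). The same argument applies to $R_s=(sJ+\Theta)^{-1}$ for $1\le s\le2$.

*Expectations.* Put $\chi_s=N^{-1}\operatorname{tr}\bar{\mathbb E}R_s$ and $a_s=s\alpha/(1+s\chi_s)$. With $R_s^\mu=(sJ^\mu+\Theta)^{-1}$, the Sherman–Morrison formula gives, for unit $u,u'$,
$$
u^{\rm T}R_sJu'=\sum_\mu\frac{(u^{\rm T}R^\mu_sx_\mu)(x_\mu\cdot u')}{1+s\,x_\mu^{\rm T}R_s^\mu x_\mu}.
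$$
In the $\mu$th term we may replace $\Omega$, at exponentially small cost, by the event $\{\|Y^\mu\|\le K,\ J^\mu+\Theta\succeq I/K\}$, which is independent of $x_\mu$. Given $Y^\mu$, the numerator has mean $u^{\rm T}R_s^\mu u'/N$ and $L^2$ norm $O(1/N)$. The denominator is at least one. It equals $1+s\chi_s+O(N^{-1/2})$ in $L^2$, by the variance bound for Gaussian quadratic forms, a rank-one perturbation bound, and concentration of $\operatorname{tr}R_s$. Finally, $u^{\rm T}(R_s^\mu-R_s)u'=O(1/N)$ in $L^1$.

Summing over $\mu$ and using $R_s(sJ+\Theta)=I$ gives $\bar{\mathbb E}R_s\,(a_sI+\Theta)=I+O(N^{-1/2})$. Hence $a_sI+\Theta\succeq I/K$ and
$$
\bar{\mathbb E}R_s=(a_sI+\Theta)^{-1}+O(N^{-1/2}).\tag{12}
$$
Both matrices in (12) have bounded second derivatives in $s$. A difference quotient with step $N^{-1/4}$ gives
$$
\bar{\mathbb E}\Psi=\dot a\,(a_1I+\Theta)^{-2}+O(N^{-1/4}),\qquad
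\dot a:=\frac{da_s}{ds}\Big|_{s=1}=\frac{\alpha(1+N^{-1}\operatorname{tr}\bar{\mathbb E}\Psi)}{(1+\chi_1)^2}.\tag{13}
$$

Taking traces in (12) and (13), we find
$$
\varphi(a_1)=a_1+O(N^{-1/2}),\qquad\dot a\,(1-\varphi'(a_1))=\frac\alpha{(1+\chi_1)^2}+O(N^{-1/4}).
$$
Since $0<\dot a\le K$, we have $\varphi'(a_1)\le1-1/K$. By concavity, $\varphi(x)-x$ has slope at most $-1/K$ between $a$ and $a_1$. Thus $a_1=a+O(N^{-1/2})$. Since $\alpha/(1+\chi_1)^2=\sigma^2/\tau+O(N^{-1/2})$, it follows that $\dot a=\sigma^2+O(N^{-1/4})$. Substitution in (12) and (13) proves (10). ∎

### D. Proof of Theorem 1

Put $\zeta=\omega+N^{-1/4}$, $B_0=D^{-1}$, and
$$
\mathcal U=\{B\in\mathcal A:\|B-B_0\|\le\varrho\},\qquad\varrho=K_2L\zeta,
$$
where $K_2$ is chosen below. Since $L\ge\kappa^3/2$, the hypothesis lets us make $\zeta$ and $\varrho$ as small as needed. Lemma 4 then applies to every $B\in\mathcal U$, with $\kappa/2$ in place of $\kappa$. Also $\Theta_B\in\mathcal A$, because $I\in\mathcal A$. On $\Omega_{B_0}$ we have $J+\Theta_B\succeq I/K$ throughout $\mathcal U$, and $\Psi_B$ is $K$-Lipschitz in $B$ for the operator norm.

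Choose an $\omega$-net of $\mathcal U$ in operator norm with at most $(3/\omega)^k$ points, and add $B_0$. Consider the event that $\Omega_B$ holds at every net point and
$$
|P(\Psi_B-\bar{\mathbb E}\Psi_B)|\le1\quad\text{at every net point},
$$
$$
|\operatorname{tr}A^2(\Psi_{B_0}-\bar{\mathbb E}\Psi_{B_0})|\le\tfrac14\kappa^2|A|^2\quad(A\in\mathcal A).
$$
Apply (11) on a $1/4$-net of the unit sphere of $\mathcal A$. The failure probability is at most $K(27/\omega)^ke^{-N/K}$. Since $k\le\omega^2N$ and $\omega$ is small, this is at most $Ke^{-N/K}$.

Fix $Y$ in this event. By (10), every pair $(J+\Theta_B,-Y)$ with $B\in\mathcal U$ is admissible, with $K_0$ depending only on $\kappa$. Its matrix $\Psi$ is $\Psi_B$. Let $\Lambda'\in\mathcal S(J+\Theta_B,-Y)$. Lemma 2(i), equation (10), and comparison with the nearest net point give
$$
\Lambda'=P\big(B^{-2}+O(\zeta)\big)+Z,\qquad Z\in\mathcal A,\quad|Z|\le1 .
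$$
We have $\Lambda=P(D^2)$ and
$$
B^{-2}=D^2-D(B-B_0)D^2-D^2(B-B_0)D+O(\varrho^2).
$$
Moreover, $\|\mathcal T^{-1}Z\|\le r^{-1/2}|\mathcal T^{-1}Z|\le K\omega$. It follows that
$$
\big\|B+\mathcal T^{-1}(\Lambda'-\Lambda)-B_0\big\|\le K_3L(\varrho^2+\zeta),
$$
where $K_3$ depends only on $\kappa$. Take $K_2=2K_3$. The right side is at most $\varrho$ once $2K_2K_3L^2\zeta\le1$.

The correspondence
$$
B\longmapsto B+\mathcal T^{-1}\big(\mathcal S(J+\Theta_B,-Y)-\Lambda\big)
$$
therefore maps $\mathcal U$ into itself. It has nonempty convex values and closed graph. At a Kakutani fixed point $B$, the prescribed level $\Lambda$ belongs to $\mathcal S(J+\Theta_B,-Y)$.

This $B$ depends only on $Y$, so Lemma 2(ii) applies with $g=y$. With conditional probability at least $1-2e^{-r/K}$, it gives the required multiplier $\Theta=\Theta_B+\Delta$. The existence of such a multiplier is a semialgebraic condition on $(Y,y)$, so it is measurable. Integrating over $Y$ and using $r\le N$ finishes the proof. ∎

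### E. Proof of Theorem 2

Lemma 3 with $C'=C$ shows that $\mathcal W$ is eventually nonempty. Suppose first that $\sigma\ge\kappa$. Apply Lemma 4 with $B=D^{-1}$, and write $a=\sigma\sqrt{\alpha/\tau}$ and $\Psi=\Psi_B$. All error terms below are in probability.

*Lower bound.* For every $v$,
$$
2\mathcal H(v)+v^{\rm T}\Theta_0v=y^{\rm T}(I-Y^{\rm T}RY)y+(v-v_0)^{\rm T}(J+\Theta_0)(v-v_0).\tag{14}
$$
By concentration in $y$ and Lemma 4, the first term on the right equals
$$
p-n+\operatorname{tr}R\Theta_0+o(N)=N(\alpha-a\rho/\sigma)+o(N)=Na+o(N).
$$
For $v\in\mathcal W$, (4) gives
$$
v^{\rm T}\Theta_0v\le\operatorname{tr}\Theta_0C=N\big(\sigma\rho-a(\tau-1)\big).
$$
Since $a\tau-\sigma\rho=\sigma^2$, we obtain, uniformly on $\mathcal W$,
$$
2\mathcal H(v)\ge N\sigma^2+|v-v_0|^2/K-o(N).\tag{15}
$$

*Upper bound.* Given $Y$, the vector $v_0$ has law $N(0,\Psi)$. Thus $v_0^{\rm T}\Theta_0v_0=\operatorname{tr}\Theta_0C+o(N)$, and (14) gives $2\mathcal H(v_0)=N\sigma^2+o(N)$.

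It remains to find a feasible point near $v_0$. Fix $t\in(0,1/2)$ and put
$$
M_t=tC+(1-t)\big[C-\bar{\mathbb E}\Psi-P(\Psi-\bar{\mathbb E}\Psi)\big],\qquad C_t=(1-t)\Psi+M_t .
$$
Then $PC_t=PC$. The bracket tends to zero in operator norm. This follows from (10) and from the bound $\bar{\mathbb E}|P(\Psi-\bar{\mathbb E}\Psi)|^2\le Kk/N\le K\omega^2$, which is a consequence of (11). With probability tending to one, $tI/K\preceq M_t\preceq KtI$, and hence $tI/K\preceq C_t\preceq KI$.

For an independent standard Gaussian $g'$, the vector $z=\sqrt{1-t}\,v_0+M_t^{1/2}g'$ has conditional law $N(0,C_t)$ given $Y$. By Lemma 3, its distance from $\mathcal W$ is $o(\sqrt N)$. Also $|z-v_0|\le K\sqrt{tN}$ with probability tending to one. Since $\sqrt{2\mathcal H}$ is $K$-Lipschitz,
$$
\sqrt{2\varepsilon}\le\sigma+K\sqrt t+o(1).
$$
Letting $t\downarrow0$ and using (15) proves both assertions when $\sigma\ge\kappa$.

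For general $\sigma$, fix $t\in(0,1/2)$. When $\sigma\ge t$, the preceding argument applies with a smaller $\kappa$. When $\sigma<t$, add independent scenarios until $\sigma\in[t,2t]$. This can only increase the risk and does not change $D$ or $\omega$. The scenario ratio stays bounded because $\rho^2\le\tau-1$. Hence $0\le\varepsilon\le2t^2+o(1)$ in this case. Letting $t\downarrow0$ proves (5). ∎

## IV. Examples and Sharpness

### A. Sectors

Partition the assets into $k$ sectors of sizes $b_s\ge b\ge2$. Impose the two constraints of Ref. [5] on each sector:
$$
\sum_{i\in s}w_i=b_s,\qquad\sum_{i\in s}w_i^2=b_s\tau_s,\qquad\kappa\le\tau_s-1\le1/\kappa .
$$
Then $\mathcal A$ is spanned by the projections $\Pi_s$ onto the zero-sum vectors of the sectors. We have $\eta\le1/(b-1)$, $r\ge b-1$, and
$$
C=\sum_s\frac{b_s(\tau_s-1)}{b_s-1}\,\Pi_s .
$$
The projection $P$ takes normalized traces on the blocks, so it does not increase the operator norm. Since $\mathcal T\Delta=2D^3\Delta$, we get $L\le K$.

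Suppose that $\kappa\le\alpha\le1/\kappa$ and $\sigma\ge\kappa$. Theorem 1 shows that the Lagrange method is exact with probability at least $1-Ke^{-b/K}$ whenever $b\ge K\log N$. This permits order $N/\log N$ sectors.

If $b/\log N\to\infty$, Theorem 2 gives, with $\pi_s=b_s/N$ and no condition on $\sigma$,
$$
\varepsilon=\frac12\Big(\sqrt{\alpha\textstyle\sum_s\pi_s\tau_s}-\sum_s\pi_s\sqrt{\tau_s-1}\Big)_+^2+o(1).
$$
For one sector this is (1). By concavity of the square root, prescribing unequal concentrations at fixed $\tau$ can only raise this value.

### B. Noncommuting policies

Suppose that $v$ consists of $m$ blocks in $\mathbb R^b$ and that all inner products between blocks are prescribed. Then $\mathcal A=\mathrm{Sym}(m)\otimes I_b$ and $\eta=(m+1)/(2b)$. The projection $P$ is a normalized partial trace, and
$$
\mathcal T^{-1}Z=\int_0^\infty e^{-tD}D^{-1}ZD^{-1}e^{-tD}\,dt .
$$
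Thus $L\le K$. Under (3) and $\sigma\ge\kappa$, Theorem 1 applies when $b\ge Km\log N$.

Next let $\mathcal A$ be any family with $r\ge\kappa N$. Then $\omega^2\le k/(\kappa N)$, and
$$
\|\mathcal T^{-1}PM\|\le Kr^{-1/2}|M|\le K\|M\| .
$$
Under (3) and $\sigma\ge\kappa$, the Lagrange method is therefore exact for **$k\le N/K$ equality constraints**, with probability at least $1-Ke^{-N/K}$. Such families exist. When $n$ is of order $N$, a standard net argument shows that the span of $I$ and at most $n$ independent Gaussian symmetric matrices has $r$ of order $N$ with high probability.

### C. Proof of Theorem 3

Choose $b=2+4m$ to be the largest number of this form not exceeding $(\log N)/2000$. Use linear policies to restrict $v$ to $\ell=\lfloor N^{1/4}/b\rfloor$ blocks of dimension $b$, so that $n=\ell b\le N^{1/4}$. Write a block as $u=(\xi,z_1,\dots,z_4)$ with $\xi\in\mathbb R^2$ and $z_i\in\mathbb R^m$. On each block impose
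$$
|u|^2=b,\qquad2(\xi_1^2-\xi_2^2)+|z_1|^2-|z_2|^2=0,\qquad4\xi_1\xi_2+|z_3|^2-|z_4|^2=0 .\tag{16}
$$

The matrices of these three forms are orthogonal. The last two are traceless and have operator norm $2$, squared Frobenius norm $8+2m\ge b/2$, and trace norm $4+2m$. It follows that
$$
D=I,\qquad\eta\le17/b,\qquad\|PM\|\le5\|M\| .
$$
Since $\mathcal T$ is twice the identity, $L\le5/2$. Also $\rho=\tau-1=n/N\to0$, so $\sigma\to\sqrt\alpha$.

The last two equations in (16) imply $2|\xi|^2\le\sum_i|z_i|^2$. Every feasible block therefore has $|\xi|^2\le b/3$. On the other hand, the two vectors $u_\pm$ with $\xi=\sqrt{b/2}\,(1,\pm1)$ and all $z_i=0$ satisfy (16) on average.

Put $g=-\sqrt N\,Yy/|y|$, which is a standard Gaussian vector. With probability tending to one, $\|J-\alpha I\|=O(\sqrt{n/N})$. Uniformly on $|v|^2=n$, we then have
$$
\mathcal H(v)=\frac{|y|^2+\alpha n}2-\frac{|y|}{\sqrt N}\,g\cdot v+o(1).
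$$

Call a block exceptional if its first coordinate of $g$ satisfies $g_1\ge25\sqrt b$ and its remaining coordinates have norm at most $2\sqrt b$. For large $b$, the blocks are independently exceptional with probability at least $e^{-400b}\ge N^{-1/5}$. Thus an exceptional block exists with probability tending to one.

On such a block, every feasible $u$ has $g\cdot u\le g_1\sqrt{b/3}+2b$. The average of $g\cdot u_\pm$ is $g_1\sqrt{b/2}$, which is larger by at least $b$.

Take a global minimizer and replace this block by $u_\pm$, obtaining $v_\pm$. These two vectors satisfy all the constraints on average. Hence, for every $\Theta\in\mathcal A$,
$$
d(\Theta)\le\frac{\mathcal H(v_+)+\mathcal H(v_-)}2\le\min_{\mathcal W}\mathcal H-\frac{|y|}{\sqrt N}\,b+o(1).
$$
Since $|y|/\sqrt N\to\sqrt\alpha$, the theorem follows. ∎

## V. Summary and Future Work

We have extended the minimal risk problem of Ref. [5] from one quadratic constraint to as many as order $N$. Under the incoherence, conditioning, stability and positivity hypotheses of Theorem 1, the Lagrange method gives the unique global optimum with high probability. When the incoherence parameter tends to zero and the averaged problem is well conditioned, the constraints affect the minimal risk only through $\tau$ and the value $\rho$ of a concave program. In general, the order $1/\log n$ in the incoherence condition for exact duality cannot be improved.

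Several questions remain open here. The example in Theorem 3 uses linear policies to make $n$ much smaller than $N$, and it does not locate the threshold for the sector model. We have not determined the weakest stability condition for Theorem 1, or extended that theorem to inequality constraints. Finally, we assumed independent centered Gaussian returns and policies that are homogeneous in $w-e$. Nonzero expected returns and general benchmarks would destroy the symmetry $v(-g)=-v(g)$ used in Lemma 2 and would require a further argument.
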